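\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\fM}{\mathcal{M}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Dimension-Free Neural Network Approximation\\ for Symmetric Korobov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Mao, Xu and Yang showed that permutation-invariant ReLU and squared ReLU
networks approximate symmetric Korobov functions in the energy norm, with no
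curse of dimensionality in either the rate or the prefactor. We give a short,
self-contained proof that uses no sparse grids, no counting of partitions and no
formula for the permanent. We group the sine series of the target by its largest
frequency and interpolate each resulting product of univariate functions on a
uniform mesh. The argument also removes the logarithmic factor from the ReLU
bound, and it gives the same error for targets that are not symmetric.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the size of a neural network that approximates a symmetric
function of many variables. A function on $[0,1]^d$ is \emph{symmetric}, or
\emph{permutation-invariant}, if reordering its arguments does not change its
value. For targets of fixed isotropic smoothness, approximation rates deteriorate
as $d$ grows. For symmetric targets in the Korobov space $X^{2,2}$, Lu, Mao, Xu
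and Yang \cite[Theorem~1]{LMXY} constructed symmetric networks with $\fM$
parameters whose energy error is at most
$\operatorname{poly}(d)(5/6)^d\fM^{-1}$ times the Korobov seminorm. This holds for
the squared ReLU activation, and with an additional factor $\log\fM$ for ReLU.
Their proof starts from the error estimate of Bungartz and Griebel \cite{BG} for
energy-based sparse grids. It symmetrizes the hierarchical basis and counts the
symmetrized functions with the Hardy--Ramanujan bound for partitions. It then
shortens each sum over $d!$ permutations by Glynn's formula \cite{Glynn}, and
assembles the networks using an $\ell^1$ bound for the hierarchical coefficients.

Sparse grids also underlie the earlier constructions of Montanelli and Du
\cite{MD} and of D\~ung and Nguyen \cite{DN}. The latter work already obtains an
exponentially decaying prefactor in the energy norm without any symmetry. It
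treats ReLU networks, has a logarithmic factor, and measures mixed smoothness in
$L^\infty$ rather than $L^2$. More recently, Yang and Fan \cite{YF} proved nearly
optimal $L^p$ rates in terms of width and depth, with constants depending on $d$.

Our proof replaces all the steps of \cite{LMXY} listed above by Parseval's
identity, univariate linear interpolation and one application of the
Cauchy--Schwarz inequality. It rests on two observations. First, a Korobov
function is a sum of products of univariate functions, and resolving one such
product on a mesh of width $1/m$ takes only $\operatorname{poly}(d)\,m$
parameters. Second, a construction that treats all coordinates alike sends
symmetric targets to symmetric networks, so no basis has to be symmetrized.

The individual devices have precedents. Summing out the direction of highest
frequency is a known way to bound tensor ranks; see \cite[Section~4]{GHS}, and
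\cite{BT} for Temlyakov's earlier work on multilinear approximation. Giving each
coefficient of an expansion its own resolution is standard for parametric
differential equations \cite[Section~3]{BCDS}. Fourier series are used to track
the dimension dependence of energy-norm approximation in \cite[Section~5]{KSU}.
Our multiplication network is that of Yarotsky \cite{Yarotsky}, whose derivative
error was estimated in \cite{SZ,GKP}. From \cite{LMXY} we keep the ideas of
sorting the factors before multiplying them and of replacing a ReLU by a
difference quotient of squared ReLUs. Our contribution is to combine these
devices into a direct proof with the required constant. No result of the cited
papers is assumed.

\subsection{Notations}

\textbf{1}. The letter $C$ denotes an absolute constant that may change from line
to line. We write $\Omega=[0,1]^d$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.
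The function $\prod_iw_i(x_i)$ is denoted by $w_1\otimes\dots\otimes w_d$ and
called \emph{separable}.

\textbf{2}. For a tuple $\vk$ of positive integers, $\Pi(\vk)=\prod_ik_i$ and
$|\vk|_\infty=\max_ik_i$. Both equal $1$ for the empty tuple. Deleting the $j$-th
entry of $\vx$ gives $\vx_{-j}$.

\textbf{3}. Let $\sigma_\kappa(t)=\max\{t,0\}^\kappa$ for $\kappa=1,2$. A
$\sigma_\kappa$ network alternates affine maps with entrywise applications of
$\sigma_\kappa$, without skip connections. Its \emph{depth} is the number of
hidden layers, and its \emph{width} is the largest number of neurons in such a
layer. Its \emph{size} is the number of hidden neurons plus the number of nonzero
weights and biases; the zero network has size $0$. As in \cite{LMXY}, a network
is permutation-invariant if the function it computes is.

\subsection{Structure of the paper}

Section~\ref{sec:main} states our estimate, Theorem~\ref{thm:main}, and deduces
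the theorem of \cite{LMXY} from it. Section~\ref{sec:separable} decomposes a
Korobov function into separable terms and interpolates them.
Section~\ref{sec:proof} converts the interpolants into networks and adds them up.
The classical multiplication networks are constructed in \ref{app:mult}.

\section{Set-up and main results}\label{sec:main}

\begin{definition}[Korobov space \cite{BG,LMXY}]
The space $X^{2,2}(\Omega)$ consists of the functions $f$ that vanish on
$\partial\Omega$ and satisfy $D^{\boldsymbol\alpha}f\in L^2(\Omega)$ for all
$\boldsymbol\alpha\in\{0,1,2\}^d$. Its symmetric elements form
$X^{2,2}_{\mathrm{sym}}(\Omega)$. We set
\[
|f|_{2,2}=\|\partial_1^2\cdots\partial_d^2f\|_{L^2(\Omega)},\qquad
\|f\|_E=\Big(\sum_{j=1}^d\|\partial_jf\|_{L^2(\Omega)}^2\Big)^{1/2}.
\]
\end{definition}

\begin{theorem}[Approximation with a prescribed size]\label{thm:main}
Let $d\ge1$, $f\in X^{2,2}(\Omega)$, $W\ge1$ and $\kappa\in\{1,2\}$. There is a
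$\sigma_\kappa$ network $\Phi_\kappa$ of size at most $W$ that vanishes on
$\partial\Omega$ and satisfies
\begin{equation}\label{eq:main}
\|f-\Phi_\kappa\|_E
\le Cd^7\Big(\frac{8}{\pi^2}\Big)^d\,\frac{|f|_{2,2}}{W}
\le C\Big(\frac56\Big)^d\,\frac{|f|_{2,2}}{W}.
\end{equation}
The depth of $\Phi_2$ is at most $\lceil\log_2d\rceil+1$, and that of $\Phi_1$ is
at most $Cd(d+\log W)$. If $f$ is symmetric, both networks are
permutation-invariant.
\end{theorem}

The second inequality in \eqref{eq:main} holds, with a larger absolute constant,
because $\pi^2>9.6$ gives $8/\pi^2<5/6$. For this reason we make no effort to
reduce the power of $d$. One choice of $W$ yields the full statement of
\cite[Theorem~1]{LMXY}, in which the factor $\log_2d$ presupposes $d\ge2$.

\begin{corollary}[Lu, Mao, Xu and Yang]\label{cor:LMXY}
Let $d\ge2$, $f\in X^{2,2}_{\mathrm{sym}}(\Omega)$ and $n\in\sN_+$. For
$\kappa=1,2$ there is a permutation-invariant $\sigma_\kappa$ network
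$\Phi_\kappa$, vanishing on $\partial\Omega$, with
\[
\|f-\Phi_\kappa\|_E\le Cd\Big(\frac5{12}\Big)^d2^{-n}|f|_{2,2}.
\]
Its width $N_\kappa$, depth $L_\kappa$ and number $\fM_\kappa$ of nonzero
parameters obey the following bounds.

\medskip\noindent\emph{(i) Squared ReLU.}
\begin{gather*}
N_2\le Cd^32^{n+d-1},\qquad L_2\le\lfloor\log_2d\rfloor+2,\qquad
\fM_2\le Cd^32^{n+d-1}\log_2d,\\
\|f-\Phi_2\|_E\le Cd^4\Big(\frac56\Big)^d\,\frac{\log_2d}{\fM_2}\,|f|_{2,2}.
\end{gather*}

\noindent\emph{(ii) ReLU.}
\begin{gather*}
N_1\le Cd^22^{n+d},\qquad L_1\le Cd^2(1+n),\qquad
\fM_1\le Cd^22^{n+d}\Big(1+\frac{n}{d\log(2d+1)}\Big),\\
\|f-\Phi_1\|_E\le Cd^3\Big(\frac56\Big)^d\,\frac{\log(2\fM_1)}{\fM_1}\,|f|_{2,2}.
\end{gather*}
\end{corollary}

\begin{proof}
Take $W=2^{n+d}$ in Theorem~\ref{thm:main}. The error is at most
$C(5/12)^d2^{-n}|f|_{2,2}$, and $N_\kappa,\fM_\kappa\le2^{n+d}$. The depths satisfy
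$L_2\le\lfloor\log_2d\rfloor+2$ and $L_1\le Cd(d+n)\le Cd^2(1+n)$. The error bounds
in terms of $\fM_\kappa$, which are void for the zero network, follow from
\eqref{eq:main} and $\fM_\kappa\le W$.
\end{proof}

\begin{remark}
The ReLU bound in \eqref{eq:main} has no logarithmic factor, and the symmetry of
$f$ is used only to make $\Phi_\kappa$ symmetric. The exponential decay in $d$
comes from the boundary condition and the choice of seminorm, an effect also
noted in \cite{DN}: each coordinate contributes a factor $\pi^{-2}$ through
\eqref{eq:parseval} below, and the construction spends a factor $8$. The
generalization bound \cite[Theorem~2]{LMXY} is a separate statement, which takes
an approximation rate as a hypothesis, and we do not revisit it.
\end{remark}

\section{Separable approximation for Korobov functions}\label{sec:separable}

Let $s_k(t)=\sqrt2\sin(\pi kt)$ and $s_{\vk}=\bigotimes_is_{k_i}$. For
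$\vk\in\sN_+^{d-1}$ and $u\in H^2(0,1)\cap H_0^1(0,1)$, we call the pair $(\vk,u)$
\emph{admissible} if the sine series of $u$ contains only terms $s_p$ with
$p\ge|\vk|_\infty$. Parseval's identity then gives
\begin{equation}\label{eq:admissible}
K^2\|u\|\le K\|u'\|\le\|u''\|,\qquad K:=\pi|\vk|_\infty.
\end{equation}

\begin{lemma}[Grouping by the largest frequency]\label{lem:group}
For $f\in X^{2,2}(\Omega)$ there are admissible pairs $(\vk,u_{j,\vk})$, indexed
by $1\le j\le d$ and $\vk\in\sN_+^{d-1}$, such that
\begin{equation}\label{eq:group}
f(\vx)=\sum_{j,\vk}s_{\vk}(\vx_{-j})\,u_{j,\vk}(x_j)\quad\text{in }H_0^1(\Omega),
\qquad
\sum_{j,\vk}\Pi(\vk)^4\|u_{j,\vk}''\|^2\le\pi^{-4(d-1)}|f|_{2,2}^2.
\end{equation}
If $f$ is symmetric, then $u_{j,\vk}$ depends neither on $j$ nor on the order of
the entries of $\vk$.
\end{lemma}

\begin{proof}
The functions $s_{\vl}$, $\vl\in\sN_+^d$, form an orthonormal basis of
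$L^2(\Omega)$ and an orthogonal basis of $H_0^1(\Omega)$. Write
$f=\sum_{\vl}c_{\vl}s_{\vl}$. On the faces $x_j\in\{0,1\}$, the function $f$
vanishes together with its derivatives in the other variables. We may therefore
integrate $\int_\Omega s_{\vl}\,\partial_1^2\cdots\partial_d^2f$ by parts twice in
each variable without boundary terms. The result is
$(-\pi^2)^d\Pi(\vl)^2c_{\vl}$, so
\begin{equation}\label{eq:parseval}
|f|_{2,2}^2=\pi^{4d}\sum_{\vl}\Pi(\vl)^4c_{\vl}^2.
\end{equation}
Let $\nu(\vl)$ be the number of coordinates $j$ with $l_j=|\vl|_\infty$. Share the
term $c_{\vl}s_{\vl}$ equally among these coordinates, by setting
\[
u_{j,\vk}=\sum_{\vl:\ \vl_{-j}=\vk,\ l_j\ge|\vk|_\infty}
\frac{c_{\vl}}{\nu(\vl)}\,s_{l_j}.
\]
Each $\vl$ occurs for exactly $\nu(\vl)$ pairs $(j,\vk)$, and for fixed $j$ we are
only regrouping an orthogonal series. This proves the expansion in
\eqref{eq:group}. The second sum in \eqref{eq:group} equals
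$\pi^4\sum_{\vl}\Pi(\vl)^4c_{\vl}^2/\nu(\vl)$, and \eqref{eq:parseval} bounds it as
claimed. For symmetric $f$, the quotient $c_{\vl}/\nu(\vl)$ is a symmetric function
of $\vl$, which gives the last assertion.
\end{proof}

Let $I_mw$ be the piecewise linear interpolant of $w$ at the nodes
$0,1/m,\dots,1$. In an admissible pair, $u$ oscillates at least as fast as the
sine factors. As a result, $\|u''\|$ alone controls the error of interpolating all
$d$ factors.

\begin{lemma}[Interpolation of one separable term]\label{lem:interp}
Let $(\vk,u)$ be admissible and normalized by $\|u''\|=K^2$, and let $m\in\sN_+$.
Put $w_i=s_{k_i}$ for $i<d$, $w_d=u$, and $v_i=I_mw_i$. Then $\|v_i'\|\le K$ for all
$i$, and
\[
\|w_1\otimes\dots\otimes w_d-v_1\otimes\dots\otimes v_d\|_E\le d^{3/2}K^2/m.
\]
\end{lemma}

\begin{proof}
Every factor satisfies $\|w_i\|\le1$, $\|w_i'\|\le K$ and $\|w_i''\|\le K^2$; for
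$i=d$ this is \eqref{eq:admissible}. On each mesh cell, $v_i'$ is the mean of
$w_i'$, so both $v_i'$ and $w_i'-v_i'$ have norm at most $K$. Moreover, $w_i-v_i$
and its derivative each have a zero in every cell. The Poincar\'e inequality on
the cells gives
\begin{equation}\label{eq:1d}
\|w_i-v_i\|\le K/m,\qquad\|(w_i-v_i)'\|\le K^2/m.
\end{equation}
Interpolation does not increase the norm of a sine. Indeed,
$(I_ms_k)^2\le I_m(s_k^2)$ by convexity, and hence
\[
\|I_ms_k\|^2\le\frac1m\sum_{r=0}^{m-1}\Big(1-\cos\frac{2\pi kr}{m}\Big)\le1,
\]
because the cosines add up to $0$ or $m$. Thus $\|v_i\|\le1$ for $i<d$. Now write
\[
\bigotimes_{i=1}^dw_i-\bigotimes_{i=1}^dv_i
=\sum_{p=1}^dv_1\otimes\dots\otimes v_{p-1}\otimes(w_p-v_p)\otimes
w_{p+1}\otimes\dots\otimes w_d.
\]
In the $p$-th summand, every factor other than $w_p-v_p$ has norm at most $1$ and
a derivative of norm at most $K$, since $v_d$ is not among them. By \eqref{eq:1d},
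each of the $d$ partial derivatives of this summand has $L^2(\Omega)$ norm at most
$K^2/m$. So each of the $d$ summands has energy norm at most $\sqrt d\,K^2/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Approximating Separable Functions}

One hidden layer computes the factors $v_i$, and the remaining layers multiply
them. We use the following known networks, which are constructed in
\ref{app:mult}. Lipschitz constants refer to the maximum norm.

\begin{lemma}[Multiplication networks]\label{lem:mult}
\emph{(i)} A $\sigma_2$ network of width at most $Cd$ and depth
$\lceil\log_2d\rceil$ computes $z_1\cdots z_d$ exactly.

\emph{(ii)} For each $J\in\sN_+$ there is a permutation-invariant $\sigma_1$ network
$P$ on $[-1,1]^d$, of width at most $Cd$ and depth at most $Cd(d+J)$, that vanishes
whenever some $z_i=0$ and satisfies $\Lip(P-z_1\cdots z_d)\le3^d2^{-J}$.
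\end{lemma}

\begin{proposition}[A network for one separable term]\label{prop:term}
Fix $\kappa\in\{1,2\}$. For every admissible pair $(\vk,u)$ and every $m\in\sN_+$
there is a $\sigma_\kappa$ network $\phi=\phi_{\vk,u,m}$ of size at most
$Cd^4(m-1)$ that vanishes on $\partial\Omega$ and satisfies
\begin{equation}\label{eq:term}
\|s_{\vk}\otimes u-\phi\|_E\le2d^{3/2}\|u''\|/m.
\end{equation}
Unless $\phi$ is the zero network, its depth is $\lceil\log_2d\rceil+1$ for
$\kappa=2$ and at most $Cd(d+\log m)$ for $\kappa=1$. The value
$\phi_{\vk,u,m}(\vy,t)$ does not change when the same permutation is applied to
$\vk$ and to $\vy\in[0,1]^{d-1}$.
\end{proposition}

\begin{proof}
If $u=0$, take $\phi=0$. Otherwise, by scaling the output, we may assume
$\|u''\|=K^2$ and use the notation of Lemma~\ref{lem:interp}. It suffices to
approximate $V=v_1\otimes\dots\otimes v_d$ within $\sqrt d\,K^2/m$. For $m=1$ we
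have $V=0$ and again take $\phi=0$, so let $m\ge2$. On $[0,1]$ each $v_i$ has the
form
\begin{equation}\label{eq:spline}
v_i(t)=b_{i,0}\big(\sigma_1(t+1)-1\big)+\sum_{r=1}^{m-1}b_{i,r}\,\sigma_1(t-r/m).
\end{equation}

\emph{Squared ReLU.} For $0<\rho\le1/m$, define $v_i^\rho$ by replacing
$\sigma_1(t)$ throughout \eqref{eq:spline} with
\[
\frac{\sigma_2(t+\rho)-\sigma_2(t-\rho)}{4\rho}.
\]
This function equals $\sigma_1(t)$ for $|t|\ge\rho$, and its derivative lies in
$[0,1]$. Hence $v_i^\rho(0)=v_i^\rho(1)=0$, and $v_i^\rho\to v_i$ in $H^1(0,1)$ as
$\rho\to0$. Let $\phi=v_1^\rho\otimes\dots\otimes v_d^\rho$, which is a network by
Lemma~\ref{lem:mult}(i). For small $\rho$ we have $\|\phi-V\|_E\le K^2/m$. This
error does not depend on the order of the entries of $\vk$, so we use the same
$\rho$ for all orders.

\emph{ReLU.} We have $|v_i|\le\sqrt2$ for $i<d$, and $|v_d|\le\|v_d'\|\le K$. Take
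$P$ from Lemma~\ref{lem:mult}(ii) with $J=\lceil\log_2(6^dm)\rceil$, and let
\[
\phi(\vx)=2^{d-1}K\,
P\Big(\frac{v_1(x_1)}2,\dots,\frac{v_{d-1}(x_{d-1})}2,\frac{v_d(x_d)}K\Big).
\]
Since $K\ge1$, the Lipschitz bound gives
$|\partial_i(\phi-V)|\le2^{d-1}K\,3^d2^{-J}|v_i'(x_i)|\le(K/m)|v_i'(x_i)|$ almost
everywhere. Therefore $\|\phi-V\|_E\le\sqrt d\,K^2/m$.

In both cases the multiplication is symmetric and vanishes when one of its
arguments does. This gives the permutation property and the boundary condition.
The first hidden layer has at most $2dm$ neurons. The depth bounds follow from
Lemma~\ref{lem:mult}; in particular there are at most $Cd^2m$ further layers, each
with at most $Cd$ neurons. Even if consecutive layers are fully connected, the size
is at most $Cd^4m\le2Cd^4(m-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
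Take the functions $u_{j,\vk}$ from Lemma~\ref{lem:group}. For a number $M>0$ to be
chosen, set
\[
m_{\vk}=\big\lceil M\,\Pi(\vk)^{-4/3}\big\rceil,\qquad
\Phi_\kappa(\vx)=\sum_{j,\vk}\phi_{\vk,u_{j,\vk},m_{\vk}}(\vx_{-j},x_j).
\]
All but finitely many summands have $m_{\vk}=1$ and are zero, and every summand
vanishes on $\partial\Omega$. The exponent $4/3$ is chosen so that the error and
the size are governed by the same series,
\begin{equation}\label{eq:zeta}
\sum_{j,\vk}\Pi(\vk)^{-4/3}
=d\Big(\sum_{k\ge1}k^{-4/3}\Big)^{d-1}
\le d\Big(1+\int_1^\infty t^{-4/3}\,\mathrm dt\Big)^{d-1}=d\,4^{d-1}.
\end{equation}

\emph{Error.} We sum \eqref{eq:term} over all pairs $(j,\vk)$, including those with
$m_{\vk}=1$. The Cauchy--Schwarz inequality, \eqref{eq:group} and \eqref{eq:zeta}
give
\begin{equation}\label{eq:error}
\|f-\Phi_\kappa\|_E
\le\frac{2d^{3/2}}M\sum_{j,\vk}\Pi(\vk)^{-2/3}\cdot\Pi(\vk)^2\|u_{j,\vk}''\|
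\le\frac{2d^2}M\Big(\frac2{\pi^2}\Big)^{d-1}|f|_{2,2}.
\end{equation}

\emph{Size and depth.} By \eqref{eq:zeta}, the sizes of the summands add up to at
most $Cd^4\sum_{j,\vk}(m_{\vk}-1)\le Cd^54^{d-1}M$. Place the nonzero summands in
parallel. For $\kappa=2$ they all have the same depth. For $\kappa=1$, two extra
neurons per layer carry the sum $a=\sigma_1(a)-\sigma_1(-a)$ of the outputs already
computed (the collation channel of \cite{DDFHP}). This doubles the output
parameters and adds a bounded amount per layer, so it increases the size by at most
a constant factor. Thus $\Phi_\kappa$ has size at most $C_0d^54^{d-1}M$, for an
absolute constant $C_0\ge1$. Choose
\[
M=\frac{W}{C_0d^54^{d-1}}.
\]
Then the size is at most $W$, and \eqref{eq:error} becomes \eqref{eq:main}. The
depth bounds follow from Proposition~\ref{prop:term}, since $m_{\vk}\le2W$.

\emph{Symmetry.} Suppose that $f$ is symmetric. Reordering $\vk$ changes neither
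$m_{\vk}$ nor $u_{j,\vk}$, and $u_{j,\vk}$ does not depend on $j$. By the
permutation property in Proposition~\ref{prop:term}, the function
$F(\vy,t)=\sum_{\vk}\phi_{\vk,u_{j,\vk},m_{\vk}}(\vy,t)$ is symmetric in $\vy$ and
independent of $j$. Hence $\Phi_\kappa(\vx)=\sum_{j=1}^dF(\vx_{-j},x_j)$ is
symmetric.
\end{proof}

\begin{remark}
The magnitudes of the parameters, which are discussed after
\cite[Theorem~1]{LMXY}, can be read off from the construction. In the ReLU network
the arguments of $P$ are bounded by $1$, so their coefficients in the form
\eqref{eq:spline} are at most $4m_{\vk}$ in absolute value. The parameters of $P$
are bounded by $C$. After the normalization is undone, the output factor is
$2^{d-1}\|u_{j,\vk}''\|/K\le|f|_{2,2}$. All parameters are therefore bounded by
$C(W+|f|_{2,2})$. In the squared ReLU network, the small number $\rho$ enters only
the computation of the univariate factors.
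\end{remark}

\begin{thebibliography}{99}

\bibitem{LMXY} Y.~Lu, T.~Mao, J.~Xu, Y.~Yang, On the dimension-free approximation
of deep neural networks for symmetric Korobov functions, arXiv:2511.12398 (2025).

\bibitem{BG} H.-J.~Bungartz, M.~Griebel, Sparse grids, Acta Numerica 13 (2004)
147--269.

\bibitem{Glynn} D.~G.~Glynn, The permanent of a square matrix, European Journal of
Combinatorics 31 (2010) 1887--1891.

\bibitem{MD} H.~Montanelli, Q.~Du, New error bounds for deep ReLU networks using
sparse grids, SIAM Journal on Mathematics of Data Science 1 (2019) 78--92.

\bibitem{DN} D.~D\~ung, V.~K.~Nguyen, Deep ReLU neural networks in high-dimensional
approximation, Neural Networks 142 (2021) 619--635; arXiv:2007.08729.

\bibitem{YF} Y.~Yang, J.~Fan, Approximation and learning of anisotropic and mixed
smooth functions by deep ReLU neural networks, arXiv:2605.31152 (2026).

\bibitem{GHS} M.~Griebel, H.~Harbrecht, R.~Schneider, Low-rank approximation of
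continuous functions in Sobolev spaces with dominating mixed smoothness,
Mathematics of Computation 92 (2023); arXiv:2203.04100.

\bibitem{BT} D.~Bazarkhanov, V.~Temlyakov, Nonlinear tensor product approximation
of functions, Journal of Complexity 31 (2015); arXiv:1409.1403.

\bibitem{BCDS} M.~Bachmayr, A.~Cohen, D.~D\~ung, C.~Schwab, Fully discrete
approximation of parametric and stochastic elliptic PDEs, SIAM Journal on Numerical
Analysis 55 (2017); arXiv:1702.03671.

\bibitem{KSU} T.~K\"uhn, W.~Sickel, T.~Ullrich, How anisotropic mixed smoothness
affects the decay of singular numbers of Sobolev embeddings, arXiv:2001.09022
(2020).

\bibitem{Yarotsky} D.~Yarotsky, Error bounds for approximations with deep ReLU
networks, Neural Networks 94 (2017) 103--114.

\bibitem{SZ} C.~Schwab, J.~Zech, Deep learning in high dimension: neural network
expression rates for generalized polynomial chaos expansions in UQ, Analysis and
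Applications 17 (2019) 19--55.

\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, P.~Petersen, Error bounds for
approximations with deep ReLU neural networks in $W^{s,p}$ norms, Analysis and
Applications 18 (2020); arXiv:1902.07896.

\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, G.~Petrova,
Nonlinear approximation and (deep) ReLU networks, Constructive Approximation 55
(2022) 127--172.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

\begin{proof}
(i) Since $4yz=(y+z)^2-(y-z)^2$ and $t^2=\sigma_2(t)+\sigma_2(-t)$, four neurons in
one layer multiply two numbers. Pad the list of factors with ones until its length
is a power of two, and multiply in pairs.

(ii) We follow \cite{Yarotsky}. The tent map $h(t)=2\sigma_1(t)-4\sigma_1(t-1/2)$
sends $[0,1]$ to itself. Denote its $r$-th iterate by $h_r$. The function
$g(t)=t-t^2$ satisfies $4g=h+g\circ h$ on $[0,1]$. Iterating this identity gives
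\[
q(t):=t-\sum_{r=1}^J4^{-r}h_r(t)=t^2+4^{-J}g(h_J(t)).
\]
Hence $0\le q\le1$ and $\Lip(q-t^2)\le4^{-J}2^J=2^{-J}$ on $[0,1]$. A $\sigma_1$
network of bounded width and depth $J$ computes $q$, by carrying the current
iterate and the partial sum. Define
\[
\mu(y,z)=q\Big(\frac{|y+z|}2\Big)-q\Big(\frac{|y-z|}2\Big),\qquad
e(y,z)=\mu(y,z)-yz.
\]
Then $\mu$ maps $[-1,1]^2$ into $[-1,1]$ and vanishes when $yz=0$. Moreover,
$\Lip e\le2^{1-J}\le1$, and so $\Lip\mu\le3$.

Let $P_1=z_1$ and $P_i=\mu(P_{i-1},z_i)$. Then $\Lip P_i\le3^{i-1}$, and $P_d$
vanishes whenever some $z_i=0$. The errors $E_i=P_i-z_1\cdots z_i$ satisfy $E_1=0$
and $E_i=z_iE_{i-1}+e(P_{i-1},z_i)$. They vanish at the origin, so
$|E_i|\le\Lip E_i$ on the cube. Therefore
\[
\Lip E_i\le2\Lip E_{i-1}+3^{i-2}2^{1-J},
\]
and $\Lip E_i\le3^i2^{-J}$ follows by induction. Unused inputs are passed on by
$t=\sigma_1(t)-\sigma_1(-t)$, so $P_d$ has width at most $Cd$ and depth at most
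$CdJ$.

Finally, as in \cite{LMXY}, put $P=P_d\circ S$, where $S$ sorts the coordinates.
Bubble sort writes $S$ as a composition of at most $d^2$ maps that replace two
coordinates $a,b$ by
\[
\min\{a,b\}=a-\sigma_1(a-b),\qquad\max\{a,b\}=b+\sigma_1(a-b).
\]
Each of these maps is $1$-Lipschitz and takes one layer of width at most $Cd$. The
network $P$ is permutation-invariant and vanishes whenever some $z_i=0$. Since
sorting preserves the product, $P-z_1\cdots z_d=E_d\circ S$, whose Lipschitz
constant is at most $3^d2^{-J}$.
\end{proof}

\end{document}
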